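\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An Exact Condition Number Threshold for Online Gradient Methods\\ with Cumulative Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong convexity reduces the regret of online convex optimization from $\sqrt T$ to $\log T$. A learner that sees entire loss functions needs this curvature only in the running average of the losses. We determine how much of this benefit is available, with dimension-free guarantees, to a learner that sees gradients. First we consider $\beta$-smooth convex losses whose running averages are $\lambda$-strongly convex. The minimax regret is logarithmic when $\kappa=\beta/\lambda$ is below $\kappa_*=3.243\ldots$. Above $\kappa_*$ it is $T^{\rho(\kappa)}$ up to logarithmic factors, and we give the exponent exactly in terms of a zero of a Bessel function. Next we show that the same threshold separates logarithmic from linear regret when the losses may be slightly non-convex. Lastly, for Lipschitz losses that are strongly convex on average over every window of $W$ rounds, the rate is $\sqrt W\log T$, and we determine the dependence on all parameters. One deterministic update rule with one gradient per round attains these rates. The lower bounds hold for randomized learners with any number of queries per round.
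\end{abstract}

\section{Introduction}
Online Convex Optimization (OCO) is the standard model for learning from a stream of data without statistical assumptions; see \cite{shalev} for a survey. In each round $t\in[T]$ a learner selects $x_t$ from a convex set $\Omega\subset\R^d$ of diameter at most $D$ and pays $f_t(x_t)$, where $f_t$ is a $G$-Lipschitz loss chosen by an adversary. Its performance against $u\in\Omega$ is measured by
\[
R_T(u):=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u),
\]
and its regret is $\max_{u\in\Omega}R_T(u)$.

Two kinds of learners are in common use. Follow The Leader (FTL) stores the losses and minimizes their sum. A \emph{first-order} learner only evaluates each loss and its gradient during the round in which that loss arrives. The basic example is online gradient descent,
\begin{equation}\label{ogd}
x_{t+1}=\argmin_{x\in\Omega}\ \ip{g_t,x}+\frac{M_t}{2}\norm{x-x_t}^2,\qquad g_t\in\partial f_t(x_t).
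\end{equation}
In the classical settings the two kinds are equally powerful. Update \eqref{ogd} has regret $GD\sqrt T$ for convex losses \cite{zinkevich} and $O(\frac{G^2}{\lambda}\log T)$ for $\lambda$-strongly convex losses \cite{hak}, and no learner improves these rates \cite{abrt,hazankale}.

Often no single loss is strongly convex, because each batch of data leaves some directions unconstrained, but the accumulated loss is. This is all that FTL needs. If $f_1+\dots+f_t$ is $\lambda t$-strongly convex for every $t$, then consecutive leaders are within $2G/(\lambda t)$ of each other and the regret is $O(\frac{G^2}{\lambda}\log T)$, even for non-convex $f_t$. Recently \cite{cpt} obtained the optimal dependence on $T$ for every growth rate of this \emph{cumulative curvature}. Their learner observes the losses and calls an offline optimization oracle on their sum.

First-order results require more. \cite{bhr} and \cite{dlf} adapt to the sum of the strong convexity parameters of the individual losses, which must be revealed to the learner. \cite{kamijima} and \cite{asgari} do not need these parameters, but pay for their total shortfall below a reference level. None of these bounds improves on $\sqrt T$ when every loss has one flat direction.

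\cite{gkl} and \cite{skm} do exploit cumulative curvature with gradients. For smooth and possibly non-convex losses with a strongly convex average, \cite{skm} obtain dimension-free logarithmic regret for every condition number. They assume that the losses arrive in uniformly random order. Strong convexity of the running averages is a natural deterministic substitute for this assumption. Under it we know of no dimension-free first-order bound below $\sqrt T$ for convex losses, and of no lower bound above $\log T$.

We close this gap for smooth losses. Let the losses be $\beta$-smooth and put $\kappa=\beta/\lambda$. Write $j_p$ for the first positive zero of the Bessel function $J_p$, and define
\begin{equation}\label{Lambda}
\Lambda(\nu):=\frac{4\nu}{j_{\nu-1}^2}\quad(0<\nu\le1),\qquad
\kappa_*:=\frac1{1-\Lambda(1)}=\frac{j_0^2}{j_0^2-4}=3.243\ldots
\end{equation}
For $\kappa\ge\kappa_*$ define $\nu_\kappa\in(0,1]$ and $\rho(\kappa)$ by
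\begin{equation}\label{rho}
\Lambda(\nu_\kappa)=1-\frac1\kappa,\qquad \rho(\kappa):=\frac{1-\nu_\kappa}{2-\nu_\kappa}.
\end{equation}
The exponent $\rho$ increases from $0$ at $\kappa_*$, equals $1/3$ at $\kappa=\pi^2/(\pi^2-8)$, and is $\frac12-\frac1{2\kappa}+O(\kappa^{-2})$ for large $\kappa$. Our fast rates come from adding to \eqref{ogd} proximal terms centred at earlier predictions. Section~\ref{sec:alg} analyses this rule for general weights.

Our contributions are the following.
\begin{itemize}
\item For smooth convex losses, the first-order minimax regret is $\Theta(\log T)$ if $\kappa<\kappa_*$, and $T^{\rho(\kappa)}$ up to logarithmic factors if $\kappa\ge\kappa_*$ (Section~\ref{sec:smooth}).
\item If $\kappa<\kappa_*$, the logarithmic rate survives a small amount of non-convexity. If $\kappa>\kappa_*$, any amount of non-convexity forces linear regret (Section~\ref{sec:nonconvex}).
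\item For Lipschitz convex losses that are strongly convex on average over every $W$ consecutive rounds, we determine the minimax regret up to universal constants. The factor $W$ paid by mini-batching improves to $\sqrt W$, which is optimal (Section~\ref{sec:window}).
\end{itemize}

The appendix proves the statements that are not proved where they appear.

\section{Notation and Background}\label{sec:background}
Norms are Euclidean, logarithms are natural, $[n]=\{1,\dots,n\}$ and $(s)_+=\max(s,0)$. For numbers or functions we write $h_{a:b}=h_a+\dots+h_b$. A function $f$ is $\sigma$-strongly convex on $\Omega$ if $f-\frac\sigma2\norm{\cdot}^2$ is convex there. If such a function $\Psi$ is also nonnegative, then it is at least $\frac\sigma2$ times the squared distance to its minimizer on $\Omega$. Hence
\begin{equation}\label{growth}
\sqrt\sigma\,\norm{x-x'}\le\sqrt{2\Psi(x)}+\sqrt{2\Psi(x')}\qquad(x,x'\in\Omega).
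\end{equation}

The set $\Omega$ is compact and convex with diameter at most $D$. Losses are defined on $\R^d$, and their (sub)gradients on $\Omega$ have norm at most $G$. For $0<\lambda\le\beta$ and $\alpha\ge0$, the class $\cS_\alpha$ consists of the sequences of differentiable losses such that, for every $t\in[T]$,
\begin{itemize}
\item $f_t+\frac\alpha2\norm{\cdot}^2$ and $\frac\beta2\norm{\cdot}^2-f_t$ are convex on $\R^d$, and
\item $f_{1:t}$ is $\lambda t$-strongly convex on $\Omega$.
\end{itemize}
Thus the losses in $\cS_0$ are convex and $\beta$-smooth.

A \emph{first-order learner with $m$ queries} plays $x_t$ and then queries $f_t$ at $m\ge1$ adaptively chosen points of $\Omega$. Each query returns the value and the subdifferential. The learner cannot query $f_t$ in later rounds. It may be randomized, has unlimited memory and computation, and knows $T$ and the parameters of the class. The dimension-free minimax regret of a class $\mathcal C$ is
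\[
\cR_T(\mathcal C):=\sup_{d,\Omega}\ \inf_{\text{learner}}\ \sup_{(f_t)\in\mathcal C}\ \E\max_{u\in\Omega}R_T(u).
\]
We omit $m$ from the notation because our bounds hold for every finite $m$, which may depend on $T$.

The next proposition collects the properties of $\Lambda$ that we use. The eigenvalue problem behind it is classical and arises for weighted Wiener processes \cite{deheuvels}.

\begin{proposition}\label{prop:bessel}
Let $\nu\in(0,1]$.
\begin{enumerate}
\item[(a)] There is a continuous nondecreasing $a:[0,1]\to[0,1]$ with $a(1)=1$ such that $z^{-\nu}a(z)$ is bounded and nonincreasing, and
\begin{equation}\label{eigen}
U(z)+z^\nu V(z)=\Lambda(\nu)\,a(z),\quad\text{where}\quad U(z)=\int_0^z a(s)\,ds,\quad V(z)=\int_z^1s^{-\nu}a(s)\,ds.
\end{equation}
\item[(b)] $\Lambda$ is continuous, $\Lambda(1)>0.69$, and $\Lambda(\nu)=1-\nu/2+O(\nu^2)$ as $\nu\to0$. There is $C_\nu>0$ such that $\Lambda(\nu')\ge\Lambda(\nu)+C_\nu(\nu-\nu')$ for all $0<\nu'<\nu$.
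\item[(c)] The $n\times n$ matrix with entries $(\min(s,t)/\max(s,t))^{\nu/2}$ has largest eigenvalue at most $\Lambda(\nu)n+1$.
\end{enumerate}
\end{proposition}

Part (b) shows that $\Lambda$ is strictly decreasing, that $\Lambda<1$, and that $\nu_\kappa$ in \eqref{rho} exists and is unique.

\section{Tethered Gradient Descent}\label{sec:alg}

\begin{algorithm}[tb]
\caption{Tethered Gradient Descent}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $M_1,\dots,M_T>0$ and a finite measure $\mu$ on $[0,1]^T$.
\STATE {\bfseries Initialize:} any $x_1\in\Omega$; $k_{s,t}=2\int h_sh_t\,d\mu(h)$ for $s<t\le T$, and $k_{s,T+1}=0$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Play $x_t$ and receive $g_t\in\partial f_t(x_t)$.
\STATE Set
\begin{equation}\label{update}
x_{t+1}=\argmin_{x\in\Omega}\ \ip{g_t,x}+\frac{M_t}2\norm{x-x_t}^2+\frac12\sum_{s=1}^tk_{s,t+1}\norm{x-x_s}^2 .
\end{equation}
\ENDFOR
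\end{algorithmic}
\end{algorithm}

Artificial curvature was added to online losses in \cite{bhr}, and \cite{dlf} centred it at the current prediction. Algorithm~\ref{alg} spreads it over the earlier predictions. The weights are generated by a measure $\mu$ on vectors $h\in[0,1]^T$, which we call \emph{profiles}. As in composite mirror descent \cite{comid} and its version with the next regularizer known in advance \cite{kamalaruban}, the added terms are not linearized. Update \eqref{update} amounts to one gradient step from a weighted average of $x_1,\dots,x_t$, followed by one projection.

Throughout this section the losses are convex. Fix $u\in\Omega$, and put $M_0=0$ and
\[
y_t=x_t-u,\qquad p_t=\sum_{s<t}k_{s,t}(x_t-x_s),\qquad B_t(x)=f_t(x)-f_t(x_t)-\ip{g_t,x-x_t}\ge0 .
\]
Note that $p_1=p_{T+1}=0$. We begin with the usual one-step inequality.

\begin{lemma}\label{lem:step}
For every $t\in[T]$,
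\[
\ip{g_t,y_t}+\ip{p_{t+1},y_{t+1}}\le\frac{M_t}2\left(\norm{y_t}^2-\norm{y_{t+1}}^2\right)+\frac{\norm{g_t}^2}{2M_t}.
\]
\end{lemma}
\begin{proof}
Optimality in \eqref{update} gives
\[
\ip{g_t+p_{t+1},y_{t+1}}\le M_t\ip{x_t-x_{t+1},y_{t+1}}=\frac{M_t}2\left(\norm{y_t}^2-\norm{y_{t+1}}^2-\norm{x_t-x_{t+1}}^2\right).
\]
Add $\ip{g_t,x_t-x_{t+1}}\le\frac1{2M_t}\norm{g_t}^2+\frac{M_t}2\norm{x_t-x_{t+1}}^2$.
\end{proof}

The product form of $k_{s,t}$ lets us compute the total effect of the added terms.

\begin{lemma}\label{lem:identity}
$\displaystyle\sum_{t=1}^T\ip{p_t,y_t}=\int\Big(\sum_th_t(2h_{1:t}-h_t)\norm{y_t}^2-\Big\|\sum_th_ty_t\Big\|^2\Big)\,d\mu(h)$.
\end{lemma}
\begin{proof}
Since $x_t-x_s=y_t-y_s$, the left side is the integral of $2\sum_{s<t}h_sh_t(\norm{y_t}^2-\ip{y_s,y_t})$. Now use $2\sum_{s<t}h_sh_t\ip{y_s,y_t}=\norm{\sum_th_ty_t}^2-\sum_th_t^2\norm{y_t}^2$.
\end{proof}

The added terms therefore help whenever the errors $y_t$ point in different directions. Cumulative curvature will give an alternative: either the errors do so, or the divergences $B_t(u)$ are large. The next theorem turns such an alternative into a regret bound. It combines quadratic constraints on a trajectory by means of multipliers, in the manner of \cite{lrp}.

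\begin{theorem}\label{thm:general}
Suppose that there are bounded measurable functions $q,b,E$ of the profile such that, for $\mu$-almost every $h$,
\begin{equation}\label{constraint}
\Big\|\sum_th_ty_t\Big\|^2\le q(h)\sum_th_t^2\norm{y_t}^2+b(h)\sum_{t:h_t>0}B_t(u)+E(h),
\end{equation}
and that $\int_{\{h_t>0\}}b\,d\mu\le1$ for every $t$. Let $c_t=\int h_t\,(2h_{1:t}-h_t-q(h)h_t)\,d\mu(h)$. Then Algorithm~\ref{alg} satisfies
\[
R_T(u)\le\sum_{t=1}^T\frac{\norm{g_t}^2}{2M_t}+\sum_{t=1}^T\Big(\frac{M_t-M_{t-1}}2-c_t\Big)\norm{y_t}^2+\int E\,d\mu .
\]
\end{theorem}
\begin{proof}
We have $R_T(u)=\sum_t\ip{g_t,y_t}-\sum_tB_t(u)$. Summing Lemma~\ref{lem:step} gives
\[
R_T(u)\le\sum_t\frac{\norm{g_t}^2}{2M_t}+\sum_t\frac{M_t-M_{t-1}}2\norm{y_t}^2-\sum_t\ip{p_t,y_t}-\sum_tB_t(u).
\]
By Lemma~\ref{lem:identity}, \eqref{constraint} and $B_t(u)\ge0$, we have $\sum_t\ip{p_t,y_t}\ge\sum_tc_t\norm{y_t}^2-\sum_tB_t(u)-\int E\,d\mu$.
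\end{proof}

Apart from the last term, this is the bound that \eqref{ogd} would have if each $f_t$ were $2c_t$-strongly convex.

\section{Minimax Regret with Smooth Losses}\label{sec:smooth}

Suppose that $B_t(u)=0$ for all $t$. Then each $f_t$ is flat in the direction $y_t$ and has curvature at most $\beta$ in the other directions. Since $f_{1:n}$ is strongly convex, the directions $y_1,\dots,y_n$ cannot be too well aligned. The following lemma is a robust version of this observation.

\begin{lemma}\label{lem:smooth}
Let the losses be convex and $\beta$-smooth, and let $f_{1:n}$ be $\lambda n$-strongly convex on $\Omega$. Let $\epsilon>0$ and $L\in[\frac12,1]$ satisfy $L\ge1-1/\kappa+\epsilon$. Then every profile $h$ supported in $[n]$ satisfies \eqref{constraint} with $q=Ln$, $b=16n/(\epsilon\beta)$ and $E=0$.
\end{lemma}
\begin{proof}
For $t\le n$ let $\psi_t=B_t$ if $h_t>0$, and $\psi_t=\frac\beta2\norm{\cdot-u}^2$ otherwise. Each $\psi_t$ is nonnegative, convex and $\beta$-smooth on $\R^d$. Each $\psi_t-f_t$ is convex, so $\Psi=\psi_{1:n}$ is $\lambda n$-strongly convex on $\Omega$. Put
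\[
S=\Psi(u)=\sum_{t:h_t>0}B_t(u),\qquad \bar y=\frac1n\sum_th_ty_t,\qquad X=\sqrt n\,\norm{\bar y},\qquad H=\sum_th_t^2\norm{y_t}^2 .
\]
The point $u+\bar y$ is a convex combination of $u,x_1,\dots,x_n$, so it lies in $\Omega$.

Let $o_t=u+Lh_ty_t$. Then $\psi_t(o_t)\le\psi_t(u)$: either $o_t=u$, or $o_t$ lies between $u$ and the zero $x_t$ of $\psi_t$. A nonnegative $\beta$-smooth function satisfies $\norm{\nabla\psi}^2\le2\beta\psi$, and therefore $\sqrt{2\psi(x)}\le\sqrt{2\psi(o)}+\sqrt\beta\norm{x-o}$. Applying this with $x=u+\bar y$ and $o=o_t$, and using Minkowski's inequality, we get
\[
\sqrt{2\Psi(u+\bar y)}\le\sqrt{2S}+\sqrt{\beta Q},\qquad Q:=\sum_{t=1}^n\norm{\bar y-Lh_ty_t}^2=(1-2L)X^2+L^2H .
\]
Together with \eqref{growth} this gives $X/\sqrt\kappa-\sqrt{8S/\beta}\le\sqrt Q$. Hence
\[
Q\ \ge\ \frac{X^2}\kappa-2X\sqrt{\frac{8S}{\beta\kappa}}\ \ge\ \Big(\frac1\kappa-\epsilon\Big)X^2-\frac{8S}{\epsilon\beta}\ \ge\ (1-L)X^2-\frac{8S}{\epsilon\beta},
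\]
where the first step uses $(s-s')_+^2\ge s^2-2ss'$ for $s,s'\ge0$, and the second uses the AM--GM inequality and $\kappa\ge1$. Substituting the value of $Q$ gives $LX^2\le L^2H+8S/(\epsilon\beta)$. Multiply by $n/L$ and use $L\ge\frac12$.
\end{proof}

We now choose the measure. Fix $\nu\in(0,1]$, $\epsilon\in(0,\frac1{30}]$ and an integer $t_0\in[1/\epsilon,T]$. Let $a$ be the function of Proposition~\ref{prop:bessel}. For real $\tau\in[t_0,T]$ define the profile
\[
h^\tau_t=a(t/\tau)\ \text{ if }\epsilon\tau<t\le\tau,\qquad h^\tau_t=0\ \text{ otherwise}.
\]
Let $\mu$ be the image under $\tau\mapsto h^\tau$ of the density $K\tau^{\nu-3}$ on $[t_0,T]$, plus an atom of mass $\frac{\epsilon K}5T^{\nu-2}$ at $\tau=T$. The remaining parameters are
\begin{equation}\label{params}
K=\frac{\epsilon^2\beta}{16}\,t_0^{1-\nu},\qquad \omega=\frac{\epsilon^3\beta}{1600},\qquad M_t=\omega\,t_0^{1-\nu}t^\nu .
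\end{equation}

\begin{theorem}\label{thm:upper}
Let the losses be convex and $\beta$-smooth, let $f_{1:t}$ be $\lambda t$-strongly convex on $\Omega$, and let $\norm{g_t}\le G$, for all $t$. If $\Lambda(\nu)\ge1-1/\kappa+5\epsilon$, then with the above choices Algorithm~\ref{alg} satisfies, for every $u\in\Omega$,
\[
R_T(u)\le\beta D^2t_0+\frac{G^2t_0^{\nu-1}}{2\omega}\sum_{t=1}^Tt^{-\nu}-\frac\omega2\sum_{t=t_0}^T\Big(\frac t{t_0}\Big)^{\nu-1}\norm{x_t-u}^2 .
\]
\end{theorem}
\begin{proof}
Write $\Lambda=\Lambda(\nu)$ and $L=\Lambda-4\epsilon\in[\frac12,1]$. By Lemma~\ref{lem:smooth} with $n=\lfloor\tau\rfloor$, the profile $h^\tau$ satisfies \eqref{constraint} with $q=L\tau$, $b=16\tau/(\epsilon\beta)$ and $E=0$. Round $t$ is in the support of $h^\tau$ only if $t\le\tau<t/\epsilon$. Since $\tau^{\nu-1}\le t_0^{\nu-1}$,
\begin{equation}\label{mass}
\int_{\{h_t>0\}}\tau\,d\mu\le Kt_0^{\nu-1}\Big(\log\frac1\epsilon+\frac\epsilon5\Big)\le\frac{Kt_0^{\nu-1}}\epsilon=\frac{\epsilon\beta}{16}.
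\end{equation}
Thus Theorem~\ref{thm:general} applies, and it remains to bound $c_t$ from below.

Let $t$ be in the support of $h=h^\tau$ and put $z=t/\tau$. Since $a$ is nondecreasing, $\sum_{s\le t}a(s/\tau)\ge\tau U(z)$, and the terms with $s\le\epsilon\tau$ contribute at most $\epsilon\tau a(z)$. Also $h_t=a(z)\le\epsilon\tau a(z)$. Therefore
\begin{equation}\label{integrand}
h_t(2h_{1:t}-h_t-qh_t)\ge\tau\left(\chi(z)+\epsilon a(z)^2\right),\qquad \chi:=a\,(2U-\Lambda a)=a\,(U-z^\nu V),
\end{equation}
where the last equality is \eqref{eigen}. We need three properties of $\chi$:
\begin{equation}\label{chi}
\chi\ge-1,\qquad\int_{z_0}^1z^{-\nu}\chi(z)\,dz=U(z_0)V(z_0)\ge0,\qquad\chi\ge\tfrac9{128}\ \text{ on }[\tfrac34,1].
\end{equation}
The first holds because $\Lambda a^2\le1$. The second holds because $(UV)'=-z^{-\nu}\chi$ and $V(1)=0$. For the third, the monotonicity of $z^{-\nu}a(z)$ gives $a(z)\ge z^\nu\ge z$, $U(z)\ge za(z)/2$ and $z^\nu V(z)\le(1-z)a(z)$. So $\chi(z)\ge a(z)^2(\frac32z-1)$.

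For $t<t_0$, \eqref{mass}, \eqref{integrand} and $\chi\ge-1$ give $c_t\ge-\epsilon\beta/16$. For $t\ge t_0$ put $z_0=\max(\epsilon,t/T)$. The substitution $z=t/\tau$ turns $\tau^{\nu-2}d\tau$ into $t^{\nu-1}z^{-\nu}dz$. By \eqref{chi} and $z^{-\nu}a(z)^2\ge z$,
\[
c_t\ \ge\ \epsilon Kt^{\nu-1}\int_{z_0}^1z\,dz+\frac{\epsilon K}5\,T^{\nu-1}\chi(t/T)\,\mathbf 1\{t>\epsilon T\}.
\]
If $t\le\frac34T$, this is at least $\epsilon Kt^{\nu-1}(\frac7{32}-\frac15)$. If $t>\frac34T$, then $T^{\nu-1}\ge\frac34t^{\nu-1}$ and it is at least $\epsilon Kt^{\nu-1}\cdot\frac15\cdot\frac34\cdot\frac9{128}$. In both cases
\[
c_t\ge\frac{\epsilon Kt^{\nu-1}}{100}=\omega\,(t/t_0)^{\nu-1}\qquad(t_0\le t\le T).
\]

Since $t^\nu-(t-1)^\nu\le t^{\nu-1}$, we have $M_t-M_{t-1}\le\omega(t/t_0)^{\nu-1}$. So the rounds $t\ge t_0$ in the middle sum of Theorem~\ref{thm:general} give the stated negative term. The rounds $t<t_0$ give at most $D^2(M_{t_0}/2+t_0\epsilon\beta/16)\le\beta D^2t_0$.
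\end{proof}

We turn to lower bounds. We use random orthonormal directions, together with losses that depend on a direction only at points correlated with it. This way of hiding information is standard in oracle complexity \cite{nemirovski,ws}. Here we hide a direction along which the loss is flat, and we let that direction rotate slowly.

Let $\Omega$ be the ball of radius $D/2$ around the origin. Fix $0\le t_0<T$ and radii $D/2=r_{t_0}>\dots>r_T>0$, and put $\delta_t=(r_{t-1}^2-r_t^2)^{1/2}$. Draw orthonormal vectors $v_{t_0+1},\dots,v_{T+1}$ uniformly at random, and define
\begin{equation}\label{geometry}
u_t=\sum_{s=t_0+1}^t\delta_sv_s,\qquad u=u_T+r_Tv_{T+1},\qquad w_t=\frac{u-u_t}{r_t}.
\end{equation}
Then $\norm u=D/2$, each $w_t$ is a unit vector, and $\ip{w_s,w_t}=r_t/r_s$ for $s\le t$. The losses are
\begin{equation}\label{hard}
f_t(x)=\frac\beta2\norm x^2\quad(t\le t_0),\qquad f_t(x)=\phi_t(x)-\frac G3\ip{v_t,x}\quad(t>t_0).
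\end{equation}
Call $x\in\Omega$ \emph{blind} in round $t$ if $x=u_t$ or $\ip{w_t,x-u_t}<\gamma\norm{x-u_t}$. Call $\phi_t$ \emph{$\gamma$-hidden} if there is a non-random function $\hat\phi_t\ge0$ with $\hat\phi_t(0)=0$ such that $\phi_t=\hat\phi_t(\cdot-u_t)$ in a neighbourhood of every blind point.

\begin{lemma}\label{lem:hidden}
Suppose that every $\phi_t$ is $\gamma$-hidden and every $f_t$ is $G$-Lipschitz on $\Omega$. Let $p\in(0,1)$ and $d\ge T+1+2\gamma^{-2}\log((m+1)T/p)$. Then every first-order learner with $m$ queries has
\[
\E R_T(u)\ge\sum_{t>t_0}\Big(\frac{G\delta_t}3-\E\phi_t(u)\Big)-\frac{\beta D^2t_0}8-2pGDT .
\]
\end{lemma}

We state the lower bound for general $\alpha$, since Section~\ref{sec:nonconvex} also uses it.

\begin{theorem}\label{thm:lower}
Let $G\ge2\beta D$ and $0\le\alpha\le\beta$, and let $\nu\in(0,1)$ satisfy $(\beta+\alpha)\Lambda(\nu)\le\beta-\lambda$. For every integer $1\le N\le T/2-2$,
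\[
\cR_T(\cS_\alpha)\ge\frac{GD\sqrt{\nu T}}{12}\Big(\frac NT\Big)^{\nu/2}+\frac{\alpha D^2T}{16}\Big(\frac NT\Big)^\nu-\frac{\beta D^2N}8-3GD .
\]
Dimension $d=O(T^2\log(mT))$ suffices.
\end{theorem}
\begin{proof}
Take $t_0=N+2$, $r_t=\frac D2\big(\frac N{t-2}\big)^{\nu/2}$, $\gamma=p=1/T$, and
\[
\phi_t(x)=\frac\beta2\norm{x-u_t}^2-\frac{\beta+\alpha}2\big(\ip{w_t,x-u_t}-\gamma D\big)_+^2 .
\]
This function is $\gamma$-hidden with $\hat\phi_t=\frac\beta2\norm\cdot^2$, and $\frac\beta2\norm\cdot^2-\phi_t$ is convex. Since $s\mapsto s^2-(s-\gamma D)_+^2$ is convex,
\begin{equation}\label{hessian}
f_t(x)-\frac\beta2\norm x^2+\frac{\beta+\alpha}2\ip{w_t,x}^2\quad\text{is convex for }t>t_0.
\end{equation}
In particular $f_t+\frac\alpha2\norm\cdot^2$ is convex. As $\alpha\le\beta$, we have $\norm{\nabla\phi_t(x)}\le\beta\norm{x-u_t}\le G/2$ on $\Omega$. So all gradients of the losses on $\Omega$ have norm at most $G$.

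The function $f_{1:n}$ is clearly $\lambda n$-strongly convex for $n\le t_0$. Let $n>t_0$. The nonzero eigenvalues of $\sum_{t_0<t\le n}w_tw_t^\top$ are those of the Gram matrix, whose entries are $\ip{w_s,w_t}=\big(\frac{s-2}{t-2}\big)^{\nu/2}$ for $s\le t$. This is a principal submatrix of the matrix of order $n-2$ in Proposition~\ref{prop:bessel}(c). Its eigenvalues are therefore at most $\Lambda(\nu)(n-2)+1\le\Lambda(\nu)n$. By \eqref{hessian}, $f_{1:n}$ is strongly convex with parameter $\beta n-(\beta+\alpha)\Lambda(\nu)n\ge\lambda n$. Thus every realization of the losses lies in $\cS_\alpha$.

There are at least $T/2$ rounds $t>t_0$. In each of them
\[
r_t\ge\frac D2\Big(\frac NT\Big)^{\nu/2},\qquad
\delta_t^2=r_t^2\Big(\Big(\frac{t-2}{t-3}\Big)^\nu-1\Big)\ge\frac{\nu r_t^2}T,\qquad
\phi_t(u)\le-\frac\alpha2r_t^2+(\beta+\alpha)\gamma Dr_t .
\]
Insert these bounds in Lemma~\ref{lem:hidden}. The terms not displayed in the theorem add up to at most $\beta D^2+\beta D^2/4+2GD\le3GD$. For each learner, some realization of the losses attains at least the average.
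\end{proof}

The same function $\Lambda$ governs both theorems. Combining them gives our main result.

\begin{corollary}\label{cor:main}
Fix $\lambda\le\beta$, $D$ and $G\ge2\beta D$. As $T\to\infty$,
\[
\cR_T(\cS_0)=\Theta(\log T)\quad\text{if }\kappa<\kappa_*,\qquad\qquad
c\,T^{\rho(\kappa)}\le\cR_T(\cS_0)\le C\,T^{\rho(\kappa)}\log^4T\quad\text{if }\kappa\ge\kappa_* .
\]
All constants are positive and depend only on $\lambda,\beta,D,G$. Algorithm~\ref{alg} attains the upper bounds, and these do not need $G\ge2\beta D$.
\end{corollary}
\begin{proof}
Let $\kappa<\kappa_*$. Apply Theorem~\ref{thm:upper} with
\begin{equation}\label{subcritical}
\nu=1,\qquad\epsilon=\min\Big\{\frac1{30},\ \frac15\Big(\frac1\kappa-\frac1{\kappa_*}\Big)\Big\},\qquad t_0=\lceil1/\epsilon\rceil .
\end{equation}
The regret is at most $\beta D^2t_0+\frac{G^2}{2\omega}(1+\log T)$. Conversely, every learner has expected regret of order at least $\log T$ on some sequence of losses $\frac\lambda2(x-z_t)^2$, where $x$ and $z_t$ range over an interval \cite{hazankale}. Such sequences lie in $\cS_0$. This also gives the lower bound at $\kappa=\kappa_*$, where $\rho=0$.

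Let $\kappa\ge\kappa_*$ and $\rho=\rho(\kappa)$. For large $T$, Proposition~\ref{prop:bessel}(b) lets us apply Theorem~\ref{thm:upper} with
\[
\nu=\nu_\kappa-\frac1{\log T},\qquad\epsilon=\frac{C_{\nu_\kappa}}{5\log T},\qquad t_0=\lceil T^\rho/\epsilon\rceil .
\]
Then $t_0=O(T^\rho\log T)$ and $1/\omega=O(\log^3T)$. Since $(1-\rho)(1-\nu_\kappa)=\rho$,
\[
t_0^{\nu-1}\sum_{t=1}^Tt^{-\nu}\le T^{(1-\rho)(1-\nu)}(1+\log T)\le e\,T^\rho(1+\log T).
\]
This proves the upper bound.

For $\kappa>\kappa_*$, apply Theorem~\ref{thm:lower} with $\alpha=0$, $\nu=\nu_\kappa$ and $N=\lceil\eta T^\rho\rceil$. Since $\frac12-(1-\rho)\frac\nu2=\rho$,
\[
\cR_T(\cS_0)\ge\Big(\frac{GD\sqrt\nu}{12}\,\eta^{\nu/2}-\frac{\beta D^2}8\,\eta\Big)T^\rho-O(1).
\]
The bracket is positive for a small enough constant $\eta>0$.
\end{proof}

\section{Non-convex Losses}\label{sec:nonconvex}
The logarithmic guarantees of FTL and of the random order model do not need the individual losses to be convex. For first-order learners facing an adversarial order, the effect of a slight loss of convexity depends on which side of $\kappa_*$ the condition number lies.

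\begin{theorem}\label{thm:nonconvex}
Fix $\lambda\le\beta$, $D$ and $G\ge2\beta D$.
\begin{enumerate}
\item[(a)] If $\kappa<\kappa_*$, there is $\alpha_0>0$, depending only on $\lambda$ and $\beta$, such that $\cR_T(\cS_\alpha)=\Theta(\log T)$ for all $\alpha\le\alpha_0$.
\item[(b)] If $\kappa>\kappa_*$, then $\cR_T(\cS_\alpha)=\Theta(T)$ for every fixed $\alpha>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The classes $\cS_\alpha$ grow with $\alpha$.

(a) The lower bound follows from Corollary~\ref{cor:main}. Take $\nu,\epsilon,t_0$ from \eqref{subcritical} and put $\alpha_0=\epsilon^3\beta/1600$. Following \cite{dlf}, consider
\[
\tilde f_t(x)=f_t(x)+\frac{\alpha_0}2\norm{x-x_t}^2 ,
\]
which has the same value and gradient as $f_t$ at $x_t$. These losses are convex and $(\beta+\alpha_0)$-smooth, and $\tilde f_{1:t}$ is $(\lambda+\alpha_0)t$-strongly convex on $\Omega$. Their condition number is at most $\kappa$. Run Algorithm~\ref{alg} with $\beta+\alpha_0$ in place of $\beta$, so that $\omega\ge\alpha_0$. Its predictions on $(f_t)$ and on $(\tilde f_t)$ coincide, and Theorem~\ref{thm:upper} applies to $(\tilde f_t)$. The regret on $(f_t)$ is larger by $\frac{\alpha_0}2\sum_t\norm{x_t-u}^2$. The negative term of Theorem~\ref{thm:upper} cancels this for $t\ge t_0$, so
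\[
R_T(u)\le(\beta+2\alpha_0)D^2t_0+\frac{G^2}{2\alpha_0}(1+\log T).
\]

(b) The regret never exceeds $GDT$. Since $\kappa>\kappa_*$, we have $\beta\Lambda(1)<\beta-\lambda$. After decreasing $\alpha$ we may assume that $0<\alpha\le\beta$ and $(\beta+\alpha)\Lambda(1)<\beta-\lambda$. By continuity some $\nu<1$ satisfies the hypothesis of Theorem~\ref{thm:lower}. Define $\eta\le\frac14$ by $\eta^{1-\nu}=\alpha/(4\beta)$ and take $N=\lceil\eta T\rceil$. Then
\[
\cR_T(\cS_\alpha)\ge\frac{D^2T}{16}(\alpha\eta^\nu-2\beta\eta)-O(1)=\frac{\alpha\eta^\nu D^2}{32}\,T-O(1).\qedhere
\]
\end{proof}

In case (b), FTL has logarithmic regret while no first-order learner has a sublinear dimension-free guarantee.

\section{Sliding Windows}\label{sec:window}
Here we drop smoothness and require the curvature to be renewed regularly. Let $\mathcal P_W$ be the class of sequences of convex losses such that $f_{n-W+1:n}$ is $\lambda W$-strongly convex on $\Omega$ for all $W\le n\le T$. This is the analogue of persistent excitation in adaptive control, where the worst-case decay of the gradient flow of quadratic losses has been studied \cite{chitour}.

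Holding the prediction fixed for $W$ rounds at a time and applying \cite{hak} gives regret $O(\frac{G^2}\lambda W\log T)$. With access to entire losses, regularized FTL gives $O(GD\sqrt W+\frac{G^2}\lambda\log T)$. The first-order rate lies between these two.

\begin{theorem}\label{thm:window}
Let $2\le W\le T$ and $G\ge20\lambda D$. Up to universal constant factors, $\cR_T(\mathcal P_W)$ equals
\[
\min\Big\{GD\sqrt T,\ \ \frac{G^2\sqrt W}\lambda\log\Big(2+\frac{\lambda^2D^2T}{G^2W}\Big)\Big\}.
\]
\end{theorem}

The proof uses two lemmas. The first replaces Lemma~\ref{lem:smooth}.

\begin{lemma}\label{lem:lipschitz}
Let $(f_t)\in\mathcal P_W$ and $\lambda D\le2G$. For every $\theta\ge0$, the indicator $h$ of any $W$ consecutive rounds satisfies \eqref{constraint} with $q=(1-\theta)W$, $b=4\theta W/\lambda$ and $E=25\theta^2W^2G^2/\lambda^2$.
\end{lemma}

The second supplies non-smooth hidden losses. In the setting of \eqref{geometry}, let $0<\zeta\le G/(3D)$, write $\xi=x-u_t$, and define
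\begin{equation}\label{decoy}
\tilde\phi_t(x)=\frac\zeta2\norm\xi^2+\max\Big\{\ip{g,\xi}:\ \norm g\le\frac G3,\ \ip{g,w_t}\le\frac{\zeta r_t}2\Big\}-\zeta r_t^2,\qquad\phi_t=\max(\tilde\phi_t,0).
\end{equation}

\begin{lemma}\label{lem:pair}
The function $\phi_t$ is convex, has subgradients of norm at most $2G/3$ on $\Omega$, vanishes at $u$, and is $\gamma$-hidden with $\gamma=3\zeta r_T/(2G)$. If $s<t$ and $\norm{w_s-w_t}\ge9\zeta r_s/G$, then $\phi_s+\phi_t$ is $\zeta$-strongly convex.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
\emph{Upper bound.} The bound $GD\sqrt T$ is that of \eqref{ogd}, which is Algorithm~\ref{alg} with $\mu=0$. For the other bound put
\[
N=\frac{4G^2W}{\lambda^2D^2}\ge W,\qquad\omega=\frac\lambda{4\sqrt W},\qquad M_t=\omega(t+N)\quad(t\ge1).
\]
For $W\le n\le T$, let $\mu$ give mass $\omega(n+N)/W^3$ to the indicator of $\{n-W+1,\dots,n\}$. Apply Lemma~\ref{lem:lipschitz} to this window with $\theta=W/(n+N)$. Each round lies in at most $W$ windows, so $\int_{\{h_t>0\}}b\,d\mu\le4\omega/\lambda\le1$. Moreover
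\[
\sum_t\frac{G^2}{2M_t}+\int E\,d\mu\le\Big(\frac{G^2}{2\omega}+\frac{25\omega WG^2}{\lambda^2}\Big)\sum_{t=1}^T\frac1{t+N}\le\frac{9G^2\sqrt W}\lambda\log\Big(1+\frac TN\Big).
\]
Index the windows containing $t$ by $i=n-t$, and put $I=\min(W-1,T-t)$. Then
\[
c_t=\frac\omega{W^3}\sum_{i=(W-t)_+}^{I}\big((t+i+N)(W-1-2i)+W^2\big).
\]
For $t<W$ this gives $c_t\ge-\omega(2W+N)/W$. For $t\ge W$ we use
\[
\sum_{i=0}^I(W-1-2i)=(I+1)(W-1-I)\ge0,\qquad\sum_{i=0}^Ii(W-1-2i)\ge-\frac{W^2(I+1)}2
\]
to get $c_t\ge\omega(I+1)/(2W)$. So $c_t\ge0$ for $t\ge W$, and $c_t\ge\omega/2$ for $W\le t\le T-W+1$. The middle sum in Theorem~\ref{thm:general} is thus at most
\[
D^2\Big(\frac{\omega N}2+\omega W+\omega(2W+N)\Big)\le5\omega ND^2=\frac{5G^2\sqrt W}\lambda .
\]
Altogether $R_T(u)\le\frac{G^2\sqrt W}\lambda\big(5+9\log(1+T/N)\big)$.

\emph{Lower bound.} Use \eqref{hard} and \eqref{decoy} with $t_0=0$, $\zeta=3\lambda$ and
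\[
k=\lfloor W/2\rfloor,\qquad A=\min\Big\{\frac{G\sqrt{k/2}}{9\zeta},\ D\sqrt T\Big\},\qquad N'=\frac{4A^2}{D^2},\qquad r_t=\frac A{\sqrt{N'+t}} .
\]
The assumptions $G\ge20\lambda D$ and $T\ge W$ give $k\le N'\le4T$. For $t=s+k$,
\[
\norm{w_s-w_t}^2=2\Big(1-\frac{r_t}{r_s}\Big)\ge1-\frac{r_t^2}{r_s^2}=\frac k{N'+s+k}\ge\frac{k\,r_s^2}{2A^2}\ge\Big(\frac{9\zeta r_s}G\Big)^2 .
\]
Every window contains $k$ disjoint pairs $(s,s+k)$, and $\zeta k\ge\lambda W$. By Lemma~\ref{lem:pair} the losses lie in $\mathcal P_W$. Since $\delta_t\ge A/(N'+t)$, Lemma~\ref{lem:hidden} with $p\to0$ gives
\[
\cR_T(\mathcal P_W)\ge\frac{GA}3\sum_{t=1}^T\frac1{N'+t}\ge\frac{GA}3\log\Big(1+\frac T{2N'}\Big).
\]
As $T/N'\ge\frac14$, this is at least a universal constant times $GA\log(2+T/N')$. If $A=D\sqrt T$, it is of order $GD\sqrt T$. Otherwise $A$ is of order $G\sqrt W/\lambda$ and $T/N'\ge\lambda^2D^2T/(G^2W)$, which gives the second expression.
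\end{proof}

\section{Discussion}
For smooth losses with strongly convex running averages, the condition number decides whether gradients are as useful as entire loss functions. We have identified the threshold and the regret exponent above it. Neither randomization nor further queries to the current loss changes them.

Our lower bounds concern dimension-free guarantees and use a dimension that grows with $T$ and $\log m$. Some growth is necessary, since in a fixed dimension enough queries determine a loss to any accuracy. The lower bounds also assume $G\ge2\beta D$ for smooth losses and $G\ge20\lambda D$ for windows.

Three questions remain. Corollary~\ref{cor:main} leaves a polylogarithmic gap for $\kappa\ge\kappa_*$. Theorem~\ref{thm:nonconvex} locates the threshold in the limit of small $\alpha$, but not for a given $\alpha$ such as $\alpha=\beta$. Finally, Algorithm~\ref{alg} uses the horizon and the class parameters and stores its past predictions, and we do not know whether a parameter-free rule with $O(d)$ memory attains the same exponent.

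\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:bessel}]
(a) Let $j=j_{\nu-1}$. We use the identities \cite{watson}
\[
(x^pJ_p)'=x^pJ_{p-1},\qquad(x^{-p}J_p)'=-x^{-p}J_{p+1},\qquad J_{p-1}+J_{p+1}=\frac{2p}xJ_p,
\]
and the fact that $x^{-p}J_p(x)$ has a finite positive limit at $0$ for $p>-1$. In particular $J_{\nu-1}>0$ on $(0,j)$.

Put $a(z)=z^{\nu/2}J_\nu(j\sqrt z)$. Then $a(0)=0$ and $a'(z)=\frac j2z^{(\nu-1)/2}J_{\nu-1}(j\sqrt z)>0$ on $(0,1)$. The first two identities and $J_{\nu-1}(j)=0$ give
\[
U(z)=\frac2j\,z^{(\nu+1)/2}J_{\nu+1}(j\sqrt z),\qquad V(z)=\frac2j\,z^{(1-\nu)/2}J_{\nu-1}(j\sqrt z).
\]
The third identity now gives $U+z^\nu V=(4\nu/j^2)\,a$. The function $z^{-\nu}a(z)$ has a finite limit at $0$, and its derivative is $-\frac j2z^{-(\nu+1)/2}J_{\nu+1}(j\sqrt z)$, which is negative because $U>0$. It remains to divide $a$ by $a(1)$.

(b) Let $\ell(z,s)=|\log z-\log s|$, and consider the symmetric operator on $L^2[0,1]$ with kernel $e^{-\nu\ell/2}$. By \eqref{eigen}, $\bar a(z)=z^{-\nu/2}a(z)$ is a positive eigenfunction with eigenvalue $\Lambda(\nu)$. By the Schur test, $\Lambda(\nu)$ is therefore the norm of the operator.

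Since $\ell\in L^4([0,1]^2)$, the kernel is Lipschitz in $\nu\ge0$ in the Hilbert--Schmidt norm, so $\Lambda$ is continuous. In that norm the kernel equals $1-\nu\ell/2+O(\nu^2)$. The constant kernel has the simple isolated top eigenvalue $1$ with a constant eigenfunction, and $\iint\ell=1$. First-order perturbation gives $\Lambda(\nu)=1-\nu/2+O(\nu^2)$.

For $\nu'<\nu$ we have $e^{-\nu'\ell/2}\ge e^{-\nu\ell/2}(1+(\nu-\nu')\ell/2)$. Evaluating the Rayleigh quotient at $\bar a$ gives the stated inequality with
\[
C_\nu=\frac1{2\int\bar a^2}\iint\ell\,e^{-\nu\ell/2}\,\bar a(z)\bar a(s)\,dz\,ds>0 .
\]
Finally $j_0=2.4048\ldots$, so $\Lambda(1)=0.6916\ldots$.

(c) Apply the matrix to the positive vector $(\bar a(s/n))_{s\in[n]}$. With $z=t/n$, entry $t$ of the result is
\[
\bar a(z)+z^{-\nu/2}\Big(\sum_{s<t}a(s/n)+z^\nu\sum_{s>t}(s/n)^{-\nu}a(s/n)\Big).
\]
By the two monotonicity properties in (a), the sums are at most $nU(z)$ and $nV(z)$. So the entry is at most $(1+\Lambda(\nu)n)\,\bar a(z)$, and the Schur test gives the claim.
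\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
Condition on the internal randomness of the learner. Consider a simulated run in which each $\phi_t$ is replaced by $\hat\phi_t(\cdot-u_t)$, and let $\hat x_t$ be its predictions. Then $\hat x_t$ is a function of $(v_s)_{s<t}$. Given these vectors, $v_t$ is symmetric, so $\E\ip{v_t,\hat x_t}=0$.

The point $u_t$, the prediction $\hat x_t$ and the $m$ queries of round $t$ in the simulated run are functions of $(v_s)_{s\le t}$. Given these vectors, $w_t$ is uniform on the unit sphere of their orthogonal complement, whose dimension is at least $d-T$. A uniform unit vector in dimension $n$ has inner product at least $\gamma$ with a fixed vector of norm at most $1$ with probability at most $e^{-n\gamma^2/2}$ \cite[Lemma~2.2]{ball}. By a union bound, with probability at least $1-p$ all predictions and queries of the simulated run after round $t_0$ are blind.

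On this event, induction over the queries shows that the real and simulated runs coincide. Since $\hat\phi_t\ge0$, we then have $f_t(x_t)\ge-\frac G3\ip{v_t,\hat x_t}$ for $t>t_0$. Outside this event, $\phi_t(u_t)=0$ and the Lipschitz property still give
\[
f_t(x_t)\ge f_t(u_t)-GD\ge-\tfrac76GD\ge-\tfrac G3\ip{v_t,\hat x_t}-2GD .
\]
The first $t_0$ losses are nonnegative, so $\E\sum_tf_t(x_t)\ge-2pGDT$. On the other hand
\[
\sum_tf_t(u)=\frac{\beta D^2t_0}8+\sum_{t>t_0}\Big(\phi_t(u)-\frac{G\delta_t}3\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lipschitz}]
All sums are over the window. Let $\bar x=\frac1W\sum x_t$, $\sigma^2=\frac1W\sum\norm{x_t-\bar x}^2$ and $Y=\frac1W\sum\norm{y_t}^2=\norm{\bar x-u}^2+\sigma^2$. The function $\Psi=\sum B_t$ is nonnegative and $\lambda W$-strongly convex on $\Omega$. Since $B_t(x)\le2G\norm{x-x_t}$, we have $\Psi(\bar x)\le2GW\sigma$. By \eqref{growth} and $\sigma\le D\le2G/\lambda$,
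\[
Y\le\frac{4\Psi(u)+4\Psi(\bar x)}{\lambda W}+\sigma^2\le\frac{4\Psi(u)}{\lambda W}+\frac{10G\sigma}\lambda .
\]
Multiplying by $\theta$ and using $10\theta G\sigma/\lambda\le\sigma^2+25\theta^2G^2/\lambda^2$, we obtain
\[
\norm{\bar x-u}^2=Y-\sigma^2\le(1-\theta)Y+\frac{4\theta\,\Psi(u)}{\lambda W}+\frac{25\theta^2G^2}{\lambda^2}.
\]
Multiplying by $W^2$ gives \eqref{constraint}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
The function $\tilde\phi_t$ is $\zeta$-strongly convex, and its subgradients on $\Omega$ have norm at most $\zeta D+G/3\le2G/3$. At $x=u$ we have $\xi=r_tw_t$. The maximum in \eqref{decoy} is then attained at $g=\frac{\zeta r_t}2w_t$, so $\tilde\phi_t(u)=0$.

Let $\hat\phi_t(\xi)=(\frac\zeta2\norm\xi^2+\frac G3\norm\xi-\zeta r_t^2)_+$. Near $x=u_t$ both $\phi_t(x)$ and $\hat\phi_t(\xi)$ vanish. On the open set where $\ip{w_t,\xi}<\gamma\norm\xi$, the vector $g=\frac G3\xi/\norm\xi$ is feasible in \eqref{decoy}, so the two functions agree there too. Hence $\phi_t$ is $\gamma$-hidden.

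Now let $\Delta=\norm{w_s-w_t}\ge9\zeta r_s/G$ and $n=(w_s-w_t)/\Delta$, so that $\ip{n,w_s}=\Delta/2=-\ip{n,w_t}$. The vector $g=\frac{3\zeta r_s}\Delta n-\zeta r_sw_s$ satisfies
\[
\ip{g,w_s}=\frac{\zeta r_s}2,\qquad\norm g^2=\Big(\frac{3\zeta r_s}\Delta\Big)^2-2\zeta^2r_s^2\le\frac{G^2}9 ,
\]
so it is feasible in the definition of $\tilde\phi_s$. With $\xi=x-u_s$ we also have $\frac\zeta2\norm\xi^2\ge\zeta r_s\ip{w_s,\xi}-\frac\zeta2r_s^2$. Therefore
\[
\tilde\phi_s(x)\ge\frac{3\zeta r_s}\Delta\ip{n,\xi}-\frac32\zeta r_s^2=\frac{3\zeta r_s}\Delta\ip{n,x-u}.
\]
Since $r_t\le r_s$, the same argument with $-n$ gives $\tilde\phi_t(x)\ge-\frac{3\zeta r_t}\Delta\ip{n,x-u}$. At every $x$, at least one of $\tilde\phi_s(x)$ and $\tilde\phi_t(x)$ is thus nonnegative. It follows that
\[
\phi_s+\phi_t=\max\{\tilde\phi_s,\ \tilde\phi_t,\ \tilde\phi_s+\tilde\phi_t\},
\]
and a maximum of $\zeta$-strongly convex functions is $\zeta$-strongly convex.
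\end{proof}

\end{document}
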